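# Kernel Metrics with Moving Targets: Limit Kernels, Characteristic Kernels and the Merging of Probability Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum mean discrepancy (MMD) is often used to compare two distributions that both vary, but the theorems that relate it to weak convergence keep one of them fixed. We remove this restriction. Two sequences of probability measures *merge locally* if the joint laws of their distances to any fixed number of moving landmarks become indistinguishable. When one sequence is constant, this is weak convergence.

We make three contributions. First, on every separable metric space, we characterize the bounded kernels whose MMD metrizes local merging: their limit must be separately continuous and characteristic on a compact space of distance profiles. Second, we make this explicit in finite dimension. On $\mathbb R^d$ with $d\ge2$, the kernels in question are exactly the continuous characteristic ones for which rigid motions preserve the smallness of the MMD. Third, for each continuous radial kernel in infinite dimension, we determine the sequences of targets at which metrization holds. For example, a mixture of $s$ centered isotropic noise levels requires exactly $2s$ Gaussian bandwidths.

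**Keywords:** maximum mean discrepancy, characteristic kernel, merging of probability measures, limit kernel, high dimension, Chebyshev system

## 1. Introduction

A bounded kernel $k$ represents a probability measure $P$ by the element $\Phi_k(P)=\int k(\cdot,x)\,dP(x)$ of its reproducing kernel Hilbert space (RKHS). The distance $d_k(P,Q)$ between two such embeddings is the maximum mean discrepancy (MMD). It is easy to estimate from samples (Gretton et al., 2012), so one would like to know what it means for it to be small.

The usual answer is a metrization theorem: for suitable kernels, $d_k(P_n,Q)\to0$ if and only if (iff) $P_n$ converges weakly to $Q$. Simon-Gabriel and Schölkopf (2018, Thm. 12) stated that, on a locally compact space, the suitable kernels are the continuous and characteristic ones, and they asked about Polish spaces. Simon-Gabriel et al. (2023) showed that this statement holds on compact spaces but fails in general. They repaired it for RKHSs whose functions vanish at infinity.

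These theorems fix the target $Q$. They do not interpret $d_k(P_n,Q_n)\to0$ when the target drifts, spreads out or lives in a space of growing dimension. We treat this two-sided problem, with no assumption on either sequence.

The first contribution is a characterization valid on every separable metric space. The role of weak convergence is played by *local merging*, which compares $P_n$ and $Q_n$ through their distances to moving landmarks. We attach to the input space a compact space of distance profiles and prove:

> A bounded kernel metrizes local merging iff its limit on the space of profiles exists as a separately continuous kernel and is characteristic.

Such a kernel metrizes weak convergence. It also matches the Dudley metric along every sequence of targets for which any bounded kernel can do so.

The second contribution turns this criterion into conditions on $k$ itself when the space has bounded geometry. Decay at infinity, which was a hypothesis in the earlier results, becomes a necessary condition after centering. We also show that local merging is forced on $\mathbb R^d$ for $d\ge2$: no other notion of merging that is stable under rigid motions can be metrized by a continuous characteristic kernel.

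The third contribution concerns infinite dimension, where a profile consists of a signal and a noise level. A radial kernel metrizes local merging at a sequence of targets iff, given the signal, the noise level has a determinate moment problem. For a sum of finitely many Gaussian kernels, this reduces to counting atoms.

Section 2 introduces local merging and Section 3 proves the general characterization. Sections 4 and 5 treat finite and infinite dimension, and Section 6 discusses related work. Appendix A contains the remaining proofs, and Appendix B states the less standard results that we quote.

### 1.1. Definitions and Notations

Throughout, $(\mathcal X,\rho)$ is a non-empty separable metric space, balls are closed, and $\mathcal P$ is the set of Borel probability measures on $\mathcal X$. We write $\mu(f)=\int f\,d\mu$. A *kernel* is a real, symmetric, positive definite function. Kernels on $\mathcal X$ are always assumed bounded and Borel measurable, and we put $\kappa^2=\sup_xk(x,x)$.

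The embedding $\Phi_k(\mu)$ of a finite signed measure is the element of the RKHS $\mathcal H_k$ such that $\langle f,\Phi_k(\mu)\rangle_k=\mu(f)$ for all $f\in\mathcal H_k$. We set $\|\mu\|_k=\|\Phi_k(\mu)\|_k$ and $d_k(P,Q)=\|P-Q\|_k$. Since $\|\mu\|_k^2=\mu(\Phi_k(\mu))$,

$$\tfrac12\,d_k(P,Q)^2\le\|\Phi_k(P-Q)\|_\infty\le\kappa\,d_k(P,Q).\tag{1}$$

The kernel is *characteristic* if $\Phi_k$ is injective on probability measures. It is *integrally strictly positive definite* ($\int$s.p.d.) if $\Phi_k$ is injective on finite signed measures.

We use the same terms on the locally compact Hausdorff spaces constructed below, where all measures are Radon. On such a space, the RKHS of a bounded, separately continuous kernel consists of continuous functions, and every finite measure embeds (Simon-Gabriel and Schölkopf, 2018, Cor. 3).

A *modulus* is a continuous non-decreasing function $w$ on $[0,\infty)$ with $w(0)=0$. Two bounded pseudometrics $d,d'$ on $\mathcal P$ are *uniformly equivalent* if, for all pairs of sequences, $d(P_n,Q_n)\to0$ iff $d'(P_n,Q_n)\to0$. Equivalently, $d\le w(d')$ and $d'\le w(d)$ for some modulus $w$.

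The Dudley metric $\beta(P,Q)$ is the supremum of $P(f)-Q(f)$ over all 1-Lipschitz functions with $|f|\le1$. It metrizes weak convergence and is uniformly equivalent to the Prokhorov metric (Dudley, 2002, Chap. 11).

Finally, $\omega$ denotes a free ultrafilter on $\mathbb N$. The limit $\lim_\omega$ selects a cluster point of every sequence in a compact Hausdorff space, and it commutes with continuous maps. A bounded real sequence tends to $0$ iff its $\omega$-limit is $0$ for every $\omega$.

## 2. Merging of Probability Measures

Let $\mathcal F_m$ be the set of functions $x\mapsto\exp(-\sum_{i=1}^m\rho(x,z_i))$, where the *landmarks* $z_1,\dots,z_m\in\mathcal X$ may repeat. Put

$$D(P,Q)=\sum_{m\ge1}2^{-m}\sup_{f\in\mathcal F_m}|P(f)-Q(f)|.\tag{2}$$

**Definition 1 (Local Merging)** *Two sequences $(P_n)$ and $(Q_n)$ in $\mathcal P$* merge locally *if $D(P_n,Q_n)\to0$. A kernel $k$*

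- metrizes local merging at $(Q_n)$ *if, for every sequence $(P_n)$, we have $d_k(P_n,Q_n)\to0$ iff $D(P_n,Q_n)\to0$;*
- metrizes local merging *if it does so at every sequence $(Q_n)$.*

The exponential is only a convenience. By the Stone–Weierstrass theorem, local merging means that for all $m$ and all continuous $F:[0,\infty]^m\to\mathbb R$,

$$\sup_{z_1,\dots,z_m}\Big|\int F\big(\rho(x,z_1),\dots,\rho(x,z_m)\big)\,d(P_n-Q_n)(x)\Big|\longrightarrow0.\tag{3}$$

This convergence is then uniform over compact sets of functions $F$.

One might have preferred to require $\beta(P_n,Q_n)\to0$. The next result shows exactly how far a kernel can go in that direction. Call $(Q_n)$ *concentrated* if, for every $\epsilon>0$, there is an $N$ such that each $Q_n$ gives mass at least $1-\epsilon$ to some union of $N$ balls of radius $\epsilon$. The balls may depend on $n$. Constant sequences and tight sequences are concentrated.

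**Proposition 2** *We have $D\le2\beta$. Moreover:*

*(i) If $(Q_n)$ is concentrated, then $D(P_n,Q_n)\to0$ implies $\beta(P_n,Q_n)\to0$.*

*(ii) If $(Q_n)$ is not concentrated, then for every kernel there is a sequence $(P_n)$ with $d_k(P_n,Q_n)\to0$ and $\beta(P_n,Q_n)\not\to0$.*

**Proof** Functions in $\mathcal F_m$ are $m$-Lipschitz and bounded by $1$, which gives $D\le2\beta$.

(i) Fix $\epsilon$, and let $z_1,\dots,z_N$ be the centers of the balls for $Q_n$. Given a 1-Lipschitz $f$ with $|f|\le1$, put
$$g=\min\{1,\min_i(f(z_i)+\rho(\cdot,z_i))\}.$$
Then $g\ge f$ everywhere and $g\le f+2\epsilon$ on the balls. Hence $(P_n-Q_n)(f)\le(P_n-Q_n)(g)+4\epsilon$. The function $g$ has the form appearing in (3), with $F$ in a compact family indexed by $(f(z_i))_i\in[-1,1]^N$. Thus $\limsup_n\beta(P_n,Q_n)\le4\epsilon$.

(ii) There are $\epsilon\in(0,1)$ and indices $n_j$ such that $Q_{n_j}$ gives mass less than $1-\epsilon$ to every union of $j$ balls of radius $\epsilon$. Every finite family of measures is concentrated, so we may take $n_1<n_2<\cdots$.

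The empirical measure of $j$ independent draws from $Q_{n_j}$ has mean squared MMD at most $\kappa^2/j$ from $Q_{n_j}$. Let $P_{n_j}$ be a realization that meets this bound, and let $A$ be its set of atoms. The test function $\min\{\epsilon,\rho(\cdot,A)\}$ shows that $\beta(P_{n_j},Q_{n_j})\ge\epsilon^2$. Take $P_n=Q_n$ for all other $n$. ■

A kernel that metrizes local merging therefore metrizes weak convergence, and it matches $\beta$ along every sequence of targets for which any kernel does. No MMD is uniformly equivalent to $\beta$ on all of $\mathcal P$ unless $\mathcal X$ is totally bounded.

Local merging also has a statistical meaning. Take a fixed number of independent observations and a continuous function of their pairwise distances, viewed in $[0,\infty]$. Applying (3) to one observation at a time shows that its mean is asymptotically the same whether each observation is drawn from $P_n$ or from $Q_n$. So a kernel that metrizes local merging detects every difference that such a statistic detects.

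## 3. Continuous and Characteristic Limit Kernels

On a compact space, a continuous characteristic kernel metrizes weak convergence because every sequence of measures has a cluster point. We now build a compact space that records the limit of an arbitrary sequence, as seen from all moving landmarks at once.

### 3.1. Profiles and Limit Measures

Fix $\omega$. For sequences $\mathbf x=(x_n)$ and $\mathbf z=(z_n)$ in $\mathcal X$, put
$$\rho_\omega(\mathbf x,\mathbf z)=\lim_\omega\rho(x_n,z_n)\in[0,\infty].$$
Identifying sequences at distance $0$ gives the ultrapower $\mathcal X_\omega$. Its classes of points at finite mutual distance are called *galaxies*. Each galaxy is a complete metric space (Bridson and Haefliger, 1999, Chap. I.5).

Let $\iota\mathbf x=\rho_\omega(\mathbf x,\cdot)$, a function from $\mathcal X^{\mathbb N}$ to $[0,\infty]$. A *profile* is a pointwise limit of a net of such functions. The profiles form a compact Hausdorff space $\widehat{\mathcal X}$. We write $\widehat{\mathcal P}$ for its probability measures, with the weak-$*$ topology.

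Let $\widehat{\mathcal F}_m$ consist of the functions $p\mapsto\exp(-\sum_{i=1}^mp(\mathbf z^i))$ on $\widehat{\mathcal X}$, and define $\widehat D$ from these sets as in (2). Together with the constants, these functions span a dense subalgebra of $\mathscr C(\widehat{\mathcal X})$. So $\widehat D$ is a metric on $\widehat{\mathcal P}$. It is weak-$*$ lower semicontinuous.

We say that a uniformly bounded sequence of Borel functions $f_n$ on $\mathcal X$ *has limit* $f\in\mathscr C(\widehat{\mathcal X})$ if $\lim_\omega f_n(x_n)=f(\iota\mathbf x)$ for all $\mathbf x$.

**Lemma 3 (Limit Measures)** *If $(f_n)$ has limit $f$, then $\lim_\omega\|f_n\|_\infty=\|f\|_\infty$. For every sequence $(P_n)$ in $\mathcal P$ there is a unique $\widehat P\in\widehat{\mathcal P}$ such that $\widehat P(f)=\lim_\omega P_n(f_n)$ whenever $(f_n)$ has limit $f$. Moreover,*

$$\lim_\omega D(P_n,Q_n)=\widehat D(\widehat P,\widehat Q).\tag{4}$$

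**Proof** The points $\iota\mathbf x$ are dense, so $\|f\|_\infty\le\lim_\omega\|f_n\|_\infty$. Choosing $x_n$ with $|f_n(x_n)|\ge\|f_n\|_\infty-1/n$ gives equality.

Consequently, $f\mapsto\lim_\omega P_n(f_n)$ is a well-defined linear form on the space of all limits. It has norm $1$ and maps $1$ to $1$. The limits of sequences in $\mathcal F_m$ are exactly the elements of $\widehat{\mathcal F}_m$, so this space is dense in $\mathscr C(\widehat{\mathcal X})$. The Riesz representation theorem gives $\widehat P$.

Choosing $f_n\in\mathcal F_m$ within $1/n$ of the supremum in (2) proves (4) term by term. The series converges uniformly, so (4) follows. ■

### 3.2. Which Kernels Metrize Local Merging?

Every kernel $k$ defines a kernel $k_\omega(\mathbf x,\mathbf y)=\lim_\omega k(x_n,y_n)$ on the set $\mathcal X^{\mathbb N}$.

**Definition 4 (Limit Kernel)** *A* limit kernel *of $k$ is a bounded, separately continuous kernel $\hat k$ on $\widehat{\mathcal X}$ such that $\hat k(\iota\mathbf x,\iota\mathbf y)=k_\omega(\mathbf x,\mathbf y)$ for all $\mathbf x,\mathbf y$.*

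By density, there is at most one limit kernel. Its existence is a continuity requirement on $k$.

If $\hat k$ exists, then $(k(\cdot,y_n))_n$ has limit $\hat k(\cdot,\iota\mathbf y)$. By Lemma 3, $(\Phi_k(P_n-Q_n))_n$ then has limit $\Phi_{\hat k}(\widehat P-\widehat Q)$, so that

$$\lim_\omega\|\Phi_k(P_n-Q_n)\|_\infty=\|\Phi_{\hat k}(\widehat P-\widehat Q)\|_\infty.\tag{5}$$

**Theorem 5** *Let $k$ be a bounded measurable kernel on a separable metric space. The following are equivalent.*

*(i) $k$ metrizes local merging.*

*(ii) For every $\omega$, the limit kernel exists and is characteristic.*

*(iii) For some $\omega$, the limit kernel exists and is characteristic.*

**Proof** Clearly (ii) implies (iii).

*(iii) implies (i).* By (1), (5) and (4), every pair of sequences satisfies
$$\lim_\omega d_k(P_n,Q_n)=0\iff\Phi_{\hat k}(\widehat P)=\Phi_{\hat k}(\widehat Q)\iff\widehat P=\widehat Q\iff\lim_\omega D(P_n,Q_n)=0.$$
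Suppose that one of the two distances tends to $0$ and the other does not. Pass to a subsequence along which the latter is bounded away from $0$, and reindex it by $\mathbb N$. This contradicts the display.

*(i) implies (ii).* Fix $\omega$. Let $\mathcal S$ be the convex set of finitely supported probability measures $\pi=\sum_i\lambda_i\delta_{\mathbf x^i}$ on $\mathcal X^{\mathbb N}$. Each $\pi$ defines a sequence $\pi_n=\sum_i\lambda_i\delta_{x^i_n}$ in $\mathcal P$, with limit measure $\hat\pi=\sum_i\lambda_i\delta_{\iota\mathbf x^i}$. It also has an embedding $u_\pi$ in the RKHS $\mathcal H$ of $k_\omega$, and
$$\|u_\pi-u_{\pi'}\|=\lim_\omega d_k(\pi_n,\pi'_n).$$
Let $\Gamma_0=\{(\hat\pi,u_\pi):\pi\in\mathcal S\}$. By (i) and (4), there is a modulus $w$ such that all $(\nu,u),(\nu',u')\in\Gamma_0$ satisfy

$$\widehat D(\nu,\nu')\le w(\|u-u'\|)\qquad\text{and}\qquad\|u-u'\|\le w(\widehat D(\nu,\nu')).\tag{6}$$

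Let $\Gamma$ be the closure of $\Gamma_0$ in $\widehat{\mathcal P}\times\mathcal H$, where $\mathcal H$ carries its weak topology. This set is compact and convex. We claim that (6) holds on $\Gamma$.

Giving $\mathcal H$ its norm topology does not change the continuous linear forms on the product. So it does not change the closure of the convex set $\Gamma_0$. For $(\nu,u)\in\Gamma$ there is therefore a net $(\nu_\alpha,u_\alpha)$ in $\Gamma_0$ with $\nu_\alpha\to\nu$ weak-$*$ and $\|u_\alpha-u\|\to0$. Lower semicontinuity and the first half of (6) give
$$\widehat D(\nu_\alpha,\nu)\le\liminf_{\alpha'}\widehat D(\nu_\alpha,\nu_{\alpha'})\le w(\|u_\alpha-u\|)\longrightarrow0.$$
Thus $\Gamma_0$ is dense in $\Gamma$ for the metric $\widehat D+\|\cdot\|$, which proves the claim.

By (6), $\Gamma$ is the graph of an injective affine map $T$. Its domain is compact and contains the dense set of all $\hat\pi$, so it equals $\widehat{\mathcal P}$. Since its graph is compact, $T$ is continuous for the weak topology of $\mathcal H$. Hence
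$$\hat k(p,q)=\langle T\delta_p,T\delta_q\rangle$$
is bounded and separately continuous. As $T\delta_{\iota\mathbf x}=k_\omega(\cdot,\mathbf x)$, it is a limit kernel.

Finally, for every $\mathbf y$,
$$(T\nu)(\mathbf y)=\int\hat k(p,\iota\mathbf y)\,d\nu(p),$$
because both sides are continuous and affine in $\nu$ and agree on Dirac measures. So $\Phi_{\hat k}(\nu)$ determines $T\nu$, and therefore $\nu$. ■

If $\mathcal X$ is compact, then $\widehat{\mathcal X}=\mathcal X$, and the limit kernel exists iff $k$ is continuous. The criterion then becomes that of Simon-Gabriel and Schölkopf. In general, their two conditions have to be read on the space of profiles. Table 1 lists what this gives in concrete spaces.

| Space | Kernels | Condition to metrize local merging | Proof |
|---|---|---|---|
| compact | all | continuous and characteristic | Thm. 5 |
| unbounded, of bounded geometry | all | after centering: uniformly continuous, uniformly vanishing, $\int$s.p.d. in the limit | Thm. 7 |
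| $\mathbb R^d$ | $\psi(x-y)$ | continuous, characteristic, $\psi$ converges at infinity | Cor. 8 |
| $\mathbb R^d$, $d\ge2$ | all | continuous, characteristic, motion-stable | Thm. 10 |
| $\ell^2$ | continuous radial | the bandwidths determine every noise law | Thms. 5, 13 |

Table 1: Explicit forms of the characterization.

When the limit kernel exists but is not characteristic, we can still say at which targets metrization holds. The proof is in Appendix A.1.

**Proposition 6** *Suppose that $k$ has a limit kernel for every $\omega$. Then $k$ metrizes local merging at $(Q_n)$ iff, for every $\omega$, no element of $\widehat{\mathcal P}$ other than $\widehat Q$ has the embedding $\Phi_{\hat k}(\widehat Q)$.*

## 4. Kernels in Finite Dimension

### 4.1. Spaces of Bounded Geometry

We say that $\mathcal X$ has *bounded geometry* if, for all $R,\epsilon>0$, there is an $N$ such that every ball of radius $R$ is covered by $N$ balls of radius $\epsilon$. Examples are subsets of $\mathbb R^d$, finite-dimensional hyperbolic spaces and connected graphs of bounded degree.

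In this case the balls of $\mathcal X_\omega$ are complete and totally bounded, hence compact. So $\mathcal X_\omega$ is locally compact, and $\iota\mathbf x$ tends to the constant profile $\infty$ as $\mathbf x$ leaves all compact sets. If $\mathcal X$ is unbounded, then $\widehat{\mathcal X}$ is the one-point compactification $\mathcal X_\omega\cup\{\infty\}$.

For $\mathcal X=\mathbb R^d$, the galaxy of a sequence $(a_n)$ is the copy $\{(a_n+x)_n:x\in\mathbb R^d\}$ of $\mathbb R^d$. The restriction of $\widehat P$ to it is the vague $\omega$-limit of the translates of $P_n$ by $-a_n$. Local merging on $\mathbb R^d$ therefore means that $P_n-Q_n$ tends vaguely to $0$ after every sequence of translations.

For $h\in\mathcal H_k$, define the centered kernel
$$k^h(x,y)=\langle k(\cdot,x)-h,\,k(\cdot,y)-h\rangle_k.$$
It has the same MMD as $k$. The following theorem is proven in Appendix A.2.

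**Theorem 7** *Let $\mathcal X$ be unbounded and of bounded geometry. A kernel $k$ metrizes local merging iff there is an $h\in\mathcal H_k$ such that the following hold.*

*(a) $k^h$ is uniformly continuous.*

*(b) For every $\epsilon>0$ there is an $N$ such that, for every $y$, the set $\{x:|k^h(x,y)|\ge\epsilon\}$ is covered by $N$ unit balls.*

*(c) $(k^h)_\omega$ is $\int$s.p.d. on $\mathcal X_\omega$.*

*In that case one can take $h=\lim_n\Phi_k(R_n)$, where $R_n$ is uniform on any $n$ points with mutual distances greater than $2n$. This limit does not depend on the points.*

For the usual kernels on $\mathbb R^d$, the ultrafilter disappears from the statement.

**Corollary 8** *Let $\mathcal X=\mathbb R^d$.*

*(i) Suppose that $k(x,y)\to0$ as $\|x-y\|\to\infty$. Then $k$ metrizes local merging iff it is uniformly continuous and every pointwise limit of a sequence of shifts $k(\cdot+a_n,\cdot+a_n)$ is $\int$s.p.d.*

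*(ii) A kernel $k(x,y)=\psi(x-y)$ metrizes local merging iff it is continuous and characteristic and $\psi$ has a limit at infinity.*

**Proof** (i) Here $\|R_n\|_k\to0$, so we apply Theorem 7 with $h=0$. Condition (b) is automatic. The kernel $k_\omega$ vanishes between different galaxies, and a Radon measure lives on countably many of them. So (c) holds iff each block $\lim_\omega k(\cdot+a_n,\cdot+a_n)$ is $\int$s.p.d. Under (a), the Arzelà–Ascoli theorem identifies these blocks with the pointwise limits of sequences of shifts.

(ii) Suppose that $k$ metrizes local merging. Then it metrizes weak convergence, so it is continuous and characteristic. The translates of $R_n$ give the same limit $h$ as $R_n$, so $h$ is constant. Condition (b) now says that $\psi$ converges at infinity.

Conversely, let $\Lambda$ be the spectral measure of $\psi$. It has full support because $k$ is characteristic (Sriperumbudur et al., 2010, Thm. 9). Averaging $\psi$ over large balls shows that its limit is $c=\Lambda(\{0\})$. The kernel $k-c$ has the same MMD as $k$, and its spectral measure $\Lambda-c\delta_0$ still has full support. So $k-c$ is $\int$s.p.d., and (i) applies to it. ■

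**Example 1** *On $\mathbb R$, consider*
$$k_1(x,y)=\frac{\sin(x-y)}{x-y}+e^{-x^2-y^2-(x-y)^2},\qquad k_2(x,y)=e^{-(x-y)^2}+\cos(x-y).$$
*Both are continuous, and each has a summand that metrizes weak convergence by Sriperumbudur (2016). So both metrize weak convergence. Neither metrizes local merging. Distant shifts of $k_1$ converge to the sinc kernel, which is not $\int$s.p.d., and $k_2$ has no limit at infinity.*

### 4.2. Stability Under Rigid Motions

Let $\mathcal X$ be $\mathbb R^d$ or $\ell^2$. Call $k$ *motion-stable* if $d_k(P_n,Q_n)\to0$ implies $d_k(T_nP_n,T_nQ_n)\to0$ for every sequence of surjective isometries $T_n$. Here $TP$ denotes the image measure. The kernel itself need not have any symmetry, but an averaging argument supplies one (Appendix A.3).

**Lemma 9** *On $\mathbb R^d$ or $\ell^2$, the MMD of a continuous motion-stable kernel is uniformly equivalent to that of a continuous radial kernel.*

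**Theorem 10** *A kernel on $\mathbb R^d$, $d\ge2$, metrizes local merging iff it is continuous, characteristic and motion-stable.*

**Proof** The conditions are necessary, because $k$ must metrize weak convergence and $D$ is invariant under isometries.

Conversely, by Lemma 9 we may assume that $k$ is radial. Its spectral measure is then a multiple of $\delta_0$ plus a mixture of uniform measures on spheres. For $d\ge2$, the Fourier transform of each of these uniform measures vanishes at infinity. By dominated convergence, $k(x,0)$ converges as $\|x\|\to\infty$, and Corollary 8(ii) applies. ■

Thus all continuous, characteristic and motion-stable kernels on $\mathbb R^d$, $d\ge2$, define the same notion of merging, namely that of Definition 1. The kernel $k_2$ shows that this fails for $d=1$. The next section shows that it also fails in infinite dimension.

## 5. Radial Kernels in Infinite Dimension

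Let $\mathcal X=\ell^2$. This space contains every $\mathbb R^d$, so it covers sequences of measures of growing dimension. By Schoenberg's theorem, a non-constant continuous radial kernel is, up to an additive constant,

$$k(x,y)=\int_{(0,\infty)}e^{-a\|x-y\|^2}\,d\tau(a),\tag{7}$$

where $\tau$ is a non-zero finite positive measure. We call its support $S\subset(0,\infty)$ the set of *bandwidths*. By Lemma 9, these kernels represent all continuous, characteristic and motion-stable kernels.

### 5.1. Signal and Noise

Each galaxy of $\mathcal X_\omega$ is now an affine Hilbert space. New profiles appear, because mass can spread over more and more orthogonal directions without moving far away. The next lemma is proven in Appendix A.4.

**Lemma 11** *The profiles of $\ell^2$ are exactly the functions*
$$\theta(x,t)=\big(\rho_\omega(x,\cdot)^2+t\big)^{1/2},\qquad x\in\mathcal X_\omega,\quad t\in[0,\infty].$$
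*The map $\theta$ is continuous, and it is injective on $\mathcal X_\omega\times[0,\infty)$.*

*Every $\nu\in\widehat{\mathcal P}$ is the image under $\theta$ of a probability measure $\sigma(dx)L_x(dt)$ on $\mathcal Y\times[0,\infty]$. Here $\mathcal Y$ is a countable union of separable closed affine subspaces lying in different galaxies, and the $L_x$ are probability measures with $L_x(\{\infty\})=\nu(\{\infty\})$. On $\mathcal Y\times[0,\infty)$, the map $\theta$ has a Borel inverse.*

We call $x$ the *signal*, $t$ the *noise level* and $L_x$ the *noise law* given $x$. If $\nu=\delta_\infty$, all noise laws equal $\delta_\infty$. Otherwise $\sigma$ is unique, and the $L_x$ are unique up to a $\sigma$-null set.

**Definition 12** *A probability measure $L$ on $[0,\infty]$ is* $S$-determinate *if no other probability measure on $[0,\infty]$ has the same Laplace transform $\int e^{-at}\,dL(t)$ at all $a\in S$.*

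**Theorem 13** *The kernel (7) metrizes local merging at $(Q_n)$ iff, for every $\omega$, almost all noise laws of $\widehat Q$ are $S$-determinate.*

**Proof** *The limit kernel.* Define
$$\hat k\big(\theta(x,t),\theta(y,s)\big)=\int e^{-at}\,e^{-a\rho_\omega(x,y)^2}\,e^{-as}\,d\tau(a).$$
This is a bounded kernel that extends $k_\omega$. As a function of $p=\theta(x,t)$ it equals $\int e^{-a(p(y)^2+s)}\,d\tau(a)$, which is continuous. So $\hat k$ is the limit kernel. By Proposition 6, we must decide when some $\nu\ne\widehat Q$ has the same embedding as $\widehat Q$.

Represent $\widehat Q$ by $\sigma(dx)L_x(dt)$. Given $\nu\in\widehat{\mathcal P}$, enlarge $\mathcal Y$ so that it serves for both measures. Let $\mu$ be the restriction of $\nu-\widehat Q$ to $\widehat{\mathcal X}\setminus\{\infty\}$, viewed as a measure on $\mathcal Y\times[0,\infty)$. Let $\mu_a$ be the $\mathcal Y$-marginal of $e^{-at}\mu$. By Fubini's theorem,
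$$\|\nu-\widehat Q\|_{\hat k}^2=\int\Big(\iint e^{-a\rho_\omega(x,y)^2}\,d\mu_a(x)\,d\mu_a(y)\Big)\,d\tau(a).$$
The Gaussian kernel vanishes between different components of $\mathcal Y$ and is $\int$s.p.d. on each of them (Theorem 16). Moreover, $a\mapsto\mu_a$ is continuous in total variation. Hence

$$\Phi_{\hat k}(\nu)=\Phi_{\hat k}(\widehat Q)\iff\mu_a=0\ \text{ for all }a\in S.\tag{8}$$

*Sufficiency.* Assume that almost all $L_x$ are determinate and that $\nu$ has the same embedding as $\widehat Q$. Let $\nu_0$ be the part of $\nu$ on $\mathcal Y\times[0,\infty)$. Since $e^{-at}>0$ there, (8) shows that the $\mathcal Y$-marginal of $\nu_0$ is absolutely continuous with respect to $\sigma$. So $\nu_0=\sigma(dx)M_x(dt)$ for finite positive measures $M_x$ on $[0,\infty)$. Their total masses $|M_x|$ satisfy $\int|M_x|\,d\sigma\le1$.

Apply (8) to a countable dense subset of $S$. It follows that, for almost all $x$, the measures $M_x$ and $L_x$ have the same Laplace transform on $S$.

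Put $q=\widehat Q(\{\infty\})$, and let $L_x^0$ be the restriction of $L_x$ to $[0,\infty)$, which has mass $1-q$. For $\epsilon\in(0,1]$, the measure $(1-\epsilon)L_x^0+\epsilon M_x$ also has the same transform on $S$ as $L_x$. If its mass is at most $1$, we can complete it by an atom at $\infty$, and determinacy gives $M_x=L_x^0$.

If $q>0$, this applies for small $\epsilon$, so $M_x=L_x^0$ almost everywhere. If $q=0$, it applies whenever $|M_x|\le1$. In that case $|M_x|\ge1$ almost everywhere, with equality only if $M_x=L_x^0$, and the bound $\int|M_x|\,d\sigma\le1$ forces equality. In both cases $\nu$ and $\widehat Q$ agree off $\{\infty\}$, so they are equal.

*Necessity.* Consider the pairs $(x,M)$ such that $M\ne L_x$ is a probability measure on $[0,\infty]$ with the same Laplace transform on $S$ as $L_x$. They form a Borel subset of a product of Polish spaces. Its projection $A\subset\mathcal Y$ is the set where $L_x$ is not determinate.

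Suppose that $\sigma(A)>0$. Theorem 18 gives a measurable choice $M_x$ for $x\in A$. Put $M_x=L_x$ elsewhere, and let $\nu$ be the image of $\sigma(dx)M_x(dt)$ under $\theta$. This measure is Radon, being a continuous image of a measure on a Polish space. By (8), it has the same embedding as $\widehat Q$. Two distinct probability measures on $[0,\infty]$ already differ on $[0,\infty)$, so $\nu\ne\widehat Q$. ■

In particular, $k$ metrizes local merging if all laws are $S$-determinate. The converse follows from Theorem 5 by comparing two measures with the same deterministic signal. By analyticity, all laws are determinate when $S$ has an accumulation point in $(0,\infty)$. This covers the Laplace, Matérn and inverse multiquadric kernels.

### 5.2. How Many Bandwidths Are Needed?

Define the *index* of a law on $[0,\infty]$ as the number of points in its support, with the points of $(0,\infty)$ counted twice.

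**Corollary 14** *A positive combination of Gaussian kernels with $r$ distinct bandwidths metrizes local merging at $(Q_n)$ iff, for every $\omega$, almost all noise laws of $\widehat Q$ have index at most $r$.*

**Proof** With $u=e^{-t}$, determinacy concerns the moments of $1,u^{a_1},\dots,u^{a_r}$ on $[0,1]$. By Descartes' rule of signs, a non-trivial linear combination of these functions has at most $r$ positive zeros, and at most $r-1$ if it vanishes at $0$. So Theorem 17 applies, and a law is determinate iff its index is at most $r$. Theorem 13 concludes. ■

**Example 2** *Let $Q_n$ be the law of a random vector $X_n$. Suppose that $\sup_{\|z\|\le1}\mathbb E\langle X_n,z\rangle^2\to0$ and that $\|X_n\|^2$ converges in law to a measure $L$ on $[0,\infty)$. For bounded landmarks,*
$$\|X_n-z_n\|^2-\|X_n\|^2-\|z_n\|^2\longrightarrow0\quad\text{in probability.}$$
*So $\widehat Q$ has signal $0$ and noise law $L$.*

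*In particular, take $Q_n=\sum_{j=1}^sc_j\,\mathcal N(0,v_jI_n/n)$, with positive weights $c_j$ and distinct $v_j>0$. Then $L=\sum_jc_j\delta_{v_j}$ has index $2s$. With any $2s$ bandwidths, $d_k(P_n,Q_n)\to0$ forces local merging, whatever the form of $P_n$. With fewer bandwidths it does not, however they are chosen.*

The count is made separately for each signal. If the components of this mixture are moved to distinct fixed centers, two bandwidths suffice for any $s$.

We end with a consequence for other Banach spaces. Every separable metric space carries a kernel that metrizes weak convergence (Guilbart, 1978). For local merging, the geometry matters.

**Corollary 15** *Let $1\le p<\infty$. The spaces $\ell^p$ and $L^p[0,1]$ carry a kernel that metrizes local merging iff $p\le2$. In that case $k(x,y)=1/(1+\|x-y\|_p^p)$ is one.*

**Proof** Let $p\le2$. By (3) and (1), local merging implies $d_k(P_n,Q_n)\to0$.

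For the converse, Theorem 19 gives a map $J$ into $\ell^2$ with $\|Jx-Jy\|^2=\|x-y\|_p^p$. The kernel $1/(1+\|x-y\|^2)$ on $\ell^2$ has $S=(0,\infty)$. So $d_k(P_n,Q_n)\to0$ implies that $JP_n$ and $JQ_n$ merge locally. Now apply (3) with landmarks in the image of $J$ and with $F(r_1,\dots,r_m)=\exp(-\sum_ir_i^{2/p})$.

Let $p>2$. In any metric space, $\tfrac12(1-e^{-\rho(x,y)})\le D(\delta_x,\delta_y)\le2\rho(x,y)$. If $k$ metrized local merging, then $x\mapsto k(\cdot,x)$ would be a uniform embedding into a Hilbert space. This contradicts Theorem 20, since $L^p[0,1]$ contains $\ell^p$ isometrically. ■

## 6. Conclusion

### 6.1. Related Literature

Kernels that metrize weak convergence were constructed by Guilbart (1978). Sufficient conditions were given by Sriperumbudur et al. (2010) and Sriperumbudur (2016). The closest works to ours are Simon-Gabriel and Schölkopf (2018) and its correction by Simon-Gabriel et al. (2023). The latter proves that, on a non-compact locally compact space, a kernel with $\mathcal H_k\subset\mathscr C_0$ metrizes weak convergence iff it is continuous and $\int$s.p.d. Theorem 7 is a two-sided counterpart of that result. Its proof borrows the diffusing measures of the 2023 paper and the centering of the 2018 paper (Thm. 8). Barp et al. (2024) study separation and convergence for one fixed target.

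Merging of two sequences was studied by D'Aristotile et al. (1988), Dudley (2002) and Davydov and Rotar (2009). Proposition 2 explains why merging in the Dudley metric has to be weakened for kernels. On $\mathbb R^d$, following a sequence through all its translates is the idea of concentration-compactness (Lions, 1984; Mukherjee and Varadhan, 2016). Corollary 8(i) is modeled on the method of limit operators (Rabinovich et al., 2004), and the sufficiency half of Corollary 8(ii) is close to Wiener's Tauberian theorem.

Our profiles are the types of Krivine and Maurey (1981), taken over an ultrapower. Their form in a Hilbert space is known (see Gutiérrez, 2019), and the splitting into signal and noise parallels the representation of Dovbysh and Sudakov (1982). The averaging in Lemma 9 follows an idea of Aharoni et al. (1985).

Zhu and Shao (2021) and Yan and Zhang (2023) determine which moments the MMD detects in high dimension, under assumptions that make the interpoint distances concentrate. Their results address growing sample sizes, which ours do not. Theorem 13 in turn makes no assumption on either distribution.

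### 6.2. Open Questions and Closing Remarks

We characterized the bounded kernels that metrize the two-sided form of weak convergence on any separable metric space. The property is strictly stronger than metrizing weak convergence at fixed targets, as Example 1 shows, and Theorem 5 is not a characterization of that weaker property. The general criterion is abstract. We made it explicit for spaces of bounded geometry and for radial kernels on $\ell^2$.

Our arguments give no explicit modulus between $d_k$ and $D$. Nor do we have a geometric description of all metric spaces that carry a kernel metrizing local merging. Both questions remain open.

## Appendix A. Proofs

### A.1. Proof of Proposition 6

**Proof** By (1) and (5), $\lim_\omega d_k(P_n,Q_n)=0$ iff $\widehat P$ and $\widehat Q$ have the same embedding. By (4), $\lim_\omega D(P_n,Q_n)=0$ iff $\widehat P=\widehat Q$. Letting $\omega$ vary shows that the condition is sufficient.

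Now suppose that, for some $\omega$, a measure $\nu\ne\widehat Q$ has the same embedding as $\widehat Q$. Choose $m$, a function $f\in\pm\widehat{\mathcal F}_m$ and $c>0$ with $\nu(f)>\widehat Q(f)+c$. With $\mathcal S$ as in the proof of Theorem 5, let
$$C=\{\hat\pi:\ \pi\in\mathcal S,\ \hat\pi(f)>\widehat Q(f)+c\}.$$
This set is convex and has $\nu$ in its weak-$*$ closure. Since $\mathcal H_{\hat k}$ consists of continuous functions, $\Phi_{\hat k}(\widehat Q)=\Phi_{\hat k}(\nu)$ lies in the weak closure of $\Phi_{\hat k}(C)$. By convexity it lies in the norm closure.

By (1), (5) and (4), for each $j$ there is thus a $\pi^j\in\mathcal S$ with
$$\lim_\omega d_k(\pi^j_n,Q_n)<1/j\qquad\text{and}\qquad\lim_\omega D(\pi^j_n,Q_n)>2^{-m}c.$$
The two inequalities hold together for infinitely many $n$. Choose such indices $n_1<n_2<\cdots$. Put $P_{n_j}=\pi^j_{n_j}$, and $P_n=Q_n$ for all other $n$. Then $d_k(P_n,Q_n)\to0$ but $D(P_n,Q_n)\not\to0$. ■

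### A.2. Proof of Theorem 7

**Proof** We start with an observation. Suppose that a limit kernel vanishes whenever one of its arguments is $\infty$. Restriction to $\mathcal X_\omega$ is a bijection from the signed measures of total mass $0$ on $\widehat{\mathcal X}$ onto all finite signed measures on $\mathcal X_\omega$, and it preserves embeddings. So the limit kernel is characteristic iff it is $\int$s.p.d. on $\mathcal X_\omega$.

*Sufficiency.* By (a), $(k^h)_\omega$ defines a continuous kernel on $\mathcal X_\omega$. By (b), each set $\{|(k^h)_\omega(\cdot,\mathbf y)|>\epsilon\}$ is covered by finitely many unit balls, which are compact. Extending the kernel by $0$ at $\infty$ thus gives a limit kernel of $k^h$. It is characteristic by (c) and the observation. Theorem 5 applies to $k^h$, which has the same MMD as $k$.

*Necessity.* Any landmark is within distance $n$ of at most one atom of $R_n$. So
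$$0\le R_n(f)\le1/n+e^{-n}\qquad\text{for all }m\text{ and all }f\in\mathcal F_m.$$
Hence $\widehat R=\delta_\infty$, the sequence $(R_n)$ is Cauchy for $D$, and any two such sequences merge locally. By uniform equivalence, $\Phi_k(R_n)$ converges to some $h\in\mathcal H_k$ that does not depend on the points. Note that $\|R_n\|_{k^h}=\|\Phi_k(R_n)-h\|_k\to0$.

By Theorem 5, $k^h$ has a characteristic limit kernel $K$. Lemma 3 gives
$$K(\infty,\iota\mathbf y)=\lim_\omega R_n\big(k^h(\cdot,y_n)\big)=0,$$
so $K(\infty,\cdot)=0$. The observation yields (c).

Since $D(\delta_x,\delta_y)\le2\rho(x,y)$, the map $x\mapsto k(\cdot,x)$ is uniformly continuous. This gives (a).

Suppose that (b) fails for some $\epsilon$. For each $n$ there are then a point $y_n$ and points $x_n^1,\dots,x_n^n$ with mutual distances greater than $1$, such that $|k^h(x_n^i,y_n)|\ge\epsilon$. The sequences $\mathbf x^i$ form an infinite 1-separated subset of $\mathcal X_\omega$ on which $|K(\cdot,\iota\mathbf y)|\ge\epsilon$. This is impossible, because $K(\cdot,\iota\mathbf y)$ vanishes at infinity. ■

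### A.3. Proof of Lemma 9

**Proof** Motion-stability gives a modulus $w$ with $d_k(TP,TQ)\le w(d_k(P,Q))$ for all $P,Q$ and all surjective isometries $T$. In particular, $d_k(\delta_x,\delta_y)\le w(d_k(\delta_0,\delta_{y-x}))$. So $k$ is uniformly continuous.

Let $E_j=\mathbb R^d$ if $\mathcal X=\mathbb R^d$, and let $E_j$ be the span of the first $j$ basis vectors if $\mathcal X=\ell^2$. Let $U_j$ be a Haar-distributed orthogonal map of $E_j$, extended by the identity on $E_j^\perp$. Let $A_j\sim\mathcal N(0,j^2I)$ be an independent vector in $E_j$. Put
$$T_jx=U_jx+A_j,\qquad k_j(x,y)=\mathbb E\,k(T_jx,T_jy).$$
The kernels $k_j$ are uniformly bounded and equicontinuous. As $\mathcal X$ is separable, a subsequence converges pointwise to a continuous kernel $\bar k$.

For $j\ge i$, the kernel $k_j$ is invariant under the orthogonal group of $E_i$. Translating both arguments by $b\in E_i$ changes it by $O(\|b\|/j)$. Indeed, given $U_j$, this bounds the total variation distance between the laws of $A_j$ and $A_j+U_jb$. So $\bar k$ is radial on every $E_i$, and by continuity it is radial on $\mathcal X$.

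Along the subsequence, $d_{\bar k}(P,Q)^2=\lim_j\mathbb E\,d_k(T_jP,T_jQ)^2$. Therefore
$$\inf_Td_k(TP,TQ)\le d_{\bar k}(P,Q)\le w(d_k(P,Q)).$$
Since $d_k(P,Q)\le w(d_k(TP,TQ))$ for every $T$, we also obtain $d_k\le w(d_{\bar k})$. ■

### A.4. Proof of Lemma 11

**Proof** Choosing an origin identifies any galaxy $G$ with the Hilbert space ultrapower of $\ell^2$.

Let $p$ be the limit of a net $(\iota x_\alpha)$, and suppose that $p$ is finite at some point of $G$. Then the net eventually lies in a ball of $G$. Along a subnet, $x_\alpha$ converges weakly to some $x\in G$, and $\|x_\alpha-x\|^2$ converges to some $t<\infty$. Expanding $\|x_\alpha-z\|^2$ gives $p=\theta(x,t)$. The only other possible profile is the constant $\infty$.

Conversely, for $t<\infty$, the function $\theta(x,t)$ is the limit of $\iota(x+\sqrt t\,e_j)$ along an orthonormal sequence $(e_j)$. Letting $t\to\infty$ gives the constant profile. The continuity of $\theta$ is clear from its formula.

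The sets $\widehat G=\theta(G\times[0,\infty))$ are disjoint and open. For $p=\theta(x,t)\in\widehat G$ and a unit vector $e\in G$,

$$\|x\|^2+t=p(0)^2,\qquad2\langle x,e\rangle=p(0)^2+1-p(e)^2.\tag{9}$$

So $p$ determines $(x,t)$, and the left-hand sides of (9) are continuous functions of $p$.

Let $\nu\in\widehat{\mathcal P}$. Since $\nu$ is Radon, any union of open null sets is null. So $\nu$ is carried by $\{\infty\}$ and countably many sets $\widehat G$. Fix one of them, together with an orthonormal basis of $G$. By Bessel's inequality, every finite sum of the integrals
$$\int_{\widehat G}\frac{\langle x,e\rangle^2}{1+\|x\|^2+t}\,d\nu$$
over distinct basis vectors $e$ is at most $1$. So only countably many of these integrals are non-zero. Let $G_0$ be the closed span of the corresponding vectors.

For every other basis vector, the open set $\{\langle x,e\rangle\ne0\}$ is null. Hence $\nu|_{\widehat G}$ is carried by the relatively closed set $\theta(G_0\times[0,\infty))$. As $G_0$ is separable, (9) shows that the inverse of $\theta$ is Borel on this set.

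Let $\mathcal Y$ be the union of the spaces $G_0$, which is Polish, and put $q=\nu(\{\infty\})$. If $q<1$, disintegrate the part of $\nu$ on $\mathcal Y\times[0,\infty)$ as $(1-q)\,\sigma(dx)L'_x(dt)$, and set $L_x=(1-q)L'_x+q\delta_\infty$. If $q=1$, take a single point for $\mathcal Y$ and $L_x=\delta_\infty$. ■

## Appendix B. Background Material

**Theorem 16 (Ziegel et al., 2024, Thm. 3.1)** *On a separable Hilbert space, the kernel $e^{-a\|x-y\|^2}$ is $\int$s.p.d. for every $a>0$.*

**Theorem 17 (Karlin and Studden, 1966, Chap. II, §§2–3)** *Let $u_0,\dots,u_r$ be continuous functions on a compact interval, such that every non-trivial linear combination of them has at most $r$ zeros. A non-zero finite positive measure is the only positive measure with its integrals of $u_0,\dots,u_r$ iff its support has at most $r$ points, interior points being counted twice.*

**Theorem 18 (Jankov–von Neumann; Kechris, 1995, Thms. 18.1 and 21.10)** *Let $B$ be a Borel subset of a product of two Polish spaces. Its projection $A$ on the first factor is universally measurable, and there is a universally measurable map on $A$ whose graph is contained in $B$.*

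**Theorem 19 (Schoenberg, 1938a,b)** *The continuous radial kernels on $\ell^2$ are the functions $\int_{[0,\infty)}e^{-a\|x-y\|^2}\,d\tau(a)$, with $\tau$ a finite positive measure. For $1\le p\le2$, the metric $\|x-y\|_p^{p/2}$ on $\ell^p$ or $L^p[0,1]$ embeds isometrically into $\ell^2$.*

**Theorem 20 (Aharoni et al., 1985)** *For $p>2$, there is no injection of $\ell^p$ into a Hilbert space that is uniformly continuous and has a uniformly continuous inverse.*
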